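# Differential Privacy Cannot Always Be Efficiently Secured Against Timing Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A program is JOT-DP if its output and its runtime are jointly differentially private. Ben Dov, David, Naor, and Tzalik showed that pure DP programs can be made JOT-DP when efficiency is ignored, and asked whether efficiency can be preserved. Ratliff and Vadhan showed that it can for RAM programs that already have efficient JOT-DP implementations on datasets of bounded size. We show that, under standard assumptions, it cannot for general expected-polynomial-time RAM programs.

1. Assume time-lock puzzles and the Decisional Linear assumption. Then there is a statistical task that a pure DP program solves in expected polynomial time, but that no efficient JOT-DP program solves.
   - This holds even if the JOT-DP program may use a logarithmic $\varepsilon$, any negligible $\delta$, and any polynomial number of samples. The pure DP program needs no trusted setup, and every moment of its runtime is polynomial.
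   - For a variant of the task, $(\varepsilon,\delta)$-JOT-DP requires time $(1/\delta)^{\Omega(1)}$. Thus a simple time-out is optimal up to a polynomial among general defenses.
2. A polynomial-time procedure for converting pure DP programs to pure JOT-DP programs in the upper-bounded setting exists if $\mathsf{P}=\mathsf{NP}$, and does not exist unless the polynomial hierarchy collapses.

## 1 Introduction

A proof of *differential privacy* (DP) [DMNS06] is a statement about what a program outputs. Whoever receives the output usually also learns how long it took to compute, and this has been enough to break implementations of DP [HPN11, JMRO22]. The following definition extends the guarantee to both observations.

**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24]). Let $\mathrm{out}(P(x))$ and $T_P(x)$ be the output and runtime of a program $P$ on a dataset $x$. We call $P$ *$(\varepsilon,\delta)$-JOT-DP* if, for all adjacent $x,x'$ and all sets $S$,
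$$\Pr[(\mathrm{out}(P(x)),T_P(x))\in S]\le e^{\varepsilon}\Pr[(\mathrm{out}(P(x')),T_P(x'))\in S]+\delta .$$
The case $\delta=0$ is called *pure* JOT-DP, or $\varepsilon$-JOT-DP.

The known attacks exploit particular implementations, and the known defenses repair them by padding, adding delays, or replacing a noise sampler. One might therefore expect that whatever can be computed efficiently with DP can also be computed efficiently with JOT-DP. We give a task for which this fails: it has an efficient DP solution, but every efficient solution admits a timing attack.

### 1.1 Limitations of Prior Approaches

Ben Dov, David, Naor, and Tzalik [BDDNT23] convert $\varepsilon$-DP programs into $\varepsilon'$-JOT-DP programs with nearly the same output distribution, for any $\varepsilon'>\varepsilon$. They measure runtime by the number of coin tosses. Their conversion can turn expected polynomial time into exponential time, and they asked whether this is avoidable. They also give an efficient algorithm whose output cannot be reproduced efficiently with *no* timing leakage. That example does not address the bounded leakage and approximation error allowed here.

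Ratliff and Vadhan [RV25] study the question in the RAM model, where the adversary observes the number of instructions executed. They efficiently reduce the unbounded setting to the upper-bounded setting, in which a bound on the dataset size is public. Together with padding, this handles programs with polynomial *worst-case* runtime. Random delays handle timing-stable programs [RV24]. Ghazi and Ratliff [GR26] study user-level privacy, where the obstacle is that one user may contribute unboundedly many records.

These results leave open the case of expected polynomial time, even in the upper-bounded setting. Padding to the worst case may take exponential or infinite time. A polynomial time-out guarantees only an inverse-polynomial $\delta$. Mixing in a uniformly random output restores pure privacy [BV19], but only when $\delta$ is below the reciprocal of the number of possible outputs. To our knowledge, no superpolynomial gap between the time needed for DP and for JOT-DP was known.

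### 1.2 Our Results

A *statistical task* specifies, for each size parameter $\lambda$, a family of distributions on records and a set of accepted outputs for each distribution. A program *solves* the task from $N$ samples with probability $p$ if, for every distribution in the family, it maps $N$ independent samples to an accepted output with probability at least $p$. It does so *within $\tau$ steps* if this remains true when longer executions count as failures.

**Theorem 3.7** (Separating DP from JOT-DP, abridged). *Assume time-lock puzzles and the Decisional Linear assumption. For every $\varepsilon>0$ there is a statistical task such that:*

1. *An $\varepsilon$-DP RAM program for the unbounded setting solves it from $\mathrm{poly}(\lambda)$ samples with probability $1-2^{-\lambda}$. On every dataset, every moment of its runtime is polynomially bounded.*
2. *No $(O(\log\lambda),\mathrm{negl}(\lambda))$-JOT-DP program solves it from polynomially many samples, within polynomially many steps, with inverse-polynomial probability. This holds even in the upper-bounded setting.*

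This answers the efficiency question negatively in the RAM model (Corollary 3.8). The lower bound covers every program for the task, including programs unrelated to ours. Since worst-case runtime can be padded, the theorem also separates expected from strict polynomial time for differential privacy.

A time-out gives $(\varepsilon,\delta)$-JOT-DP at the price of a factor $O(1/\delta)$ in runtime. Corollary 3.9 shows that a factor $(1/\delta)^{\Omega(1)}$ can be necessary.

Our task is artificial and the separation is conditional. The next result shows that an unconditional proof would imply $\mathsf P\ne\mathsf{NP}$. It also shows that general conversion procedures can be ruled out without cryptography.

**Theorem 4.5** (Complexity of Conversion, abridged). *Consider polynomial-time procedures that convert an expected-polynomial-time pure DP program into an expected-polynomial-time pure JOT-DP program with a close output distribution, in the upper-bounded setting. Such a procedure exists if $\mathsf P=\mathsf{NP}$. If one exists, then $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$.*

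As in [RV25], the computational model matters. If the adversary sees only the number of coin tosses, then subexponentially secure pseudorandom functions give an efficient conversion in the upper-bounded setting (Proposition A.1).

### 1.3 Techniques

In our task, each record holds a credential for one of $M$ identities. The goal is to output a *token*, which is a proof of knowledge of some credential, made under a *tag* of the prover's choice. Under every tag but one, the token is perfectly anonymous. Under one hidden tag, it reveals the credential to anyone holding an extraction key. A fast program cannot find the hidden tag, and so cannot avoid it. It therefore exposes a member of its dataset with inverse-polynomial probability.

A pure DP program covers this exposure with decoys. The hidden tag and a key for issuing credentials are stored in a time-lock puzzle. With small probability, the program solves the puzzle and exposes a random identity on purpose. Decoys are much more frequent than real exposures, which gives pure DP. They are also rare enough that their cost barely affects the expected runtime. However, decoys are necessarily slow, so an adversary with a clock can tell them apart from real exposures.

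The main difficulty is that privacy must hold on all datasets, including those with malformed keys and puzzles. Each record therefore carries a perfectly sound proof that the decoy branch is able to reproduce its credential. To keep that proof from revealing the puzzle's contents, we use two puzzles and prove only that one of them is good.

For Theorem 4.5, pure JOT-DP forces any fast behavior on $n$ records to occur on the empty dataset with probability $2^{-O(n)}$. This is the observation behind the lower bound of [RV25], used in the opposite direction. It yields a polynomial-time algorithm that decides many SAT instances at once far more often than guessing, which collapses the polynomial hierarchy by a direct product theorem of Drucker [Dru13].

Several ingredients come from earlier work. Tracing as a source of hardness for DP goes back to [DNR+09], and Bun, Chen, and Vadhan [BCV16] use witness-indistinguishable proofs as the outputs of a private task. Proofs that are extractable only under a hidden random choice appear in [KKS18]. The two-puzzle argument follows [FS90, NY90]. Barak and Lindell [BL04] separate strict from expected time for black-box zero knowledge. Kamath, Kumar, and Manurangsi [KKM26] use group privacy to derive low-success-probability SAT algorithms from private optimization algorithms.

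## 2 Preliminaries

**RAM Model.** We use the randomized RAM of [RV25]. Arithmetic, memory access, branching, and drawing a uniform integer with $\texttt{RAND}$ each take one step. With unrestricted integers, such machines decide $\mathsf{PSPACE}$ in polynomial time [BMS85]. We therefore admit only programs whose integers have bit length bounded by a fixed polynomial in the program length, input length, and elapsed time.

Records are bit strings of a public length, and in Section 3 programs also receive $1^\lambda$. We suppress the execution environments of [RV24, RV25]. Our programs do not depend on them, and our lower bounds use only the environment in which unused memory is zero.

**Lemma 2.1** (Simulation). *There is a strict polynomial-time algorithm $\mathrm{Sim}(P,x,1^\tau)$, which uses fair coins and may abort, such that for every $y$,*
$$(1-2^{-\tau})\,p\le \Pr[\mathrm{Sim}(P,x,1^\tau)=y]\le p,\qquad p=\Pr[\mathrm{out}(P(x))=y,\ T_P(x)\le\tau].$$

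*Proof.* Simulate $\tau$ steps, implementing each $\texttt{RAND}$ by at most $2\tau$ rounds of rejection sampling. Abort if a draw fails or $P$ has not halted. The probability of each execution of length at most $\tau$ is multiplied by a factor in $[1-\tau 2^{-2\tau},1]$. ∎

In Program 1 and in Lemma 4.3, our programs draw uniform integers exactly, by rejection sampling. The number of rounds has a geometric tail, so this keeps all moments of the runtime polynomial.

**The Upper-Bounded and Unbounded Settings.** Datasets are *adjacent* if they differ by inserting or deleting one record, and $d_{\mathrm{ID}}$ is the resulting distance. The unbounded setting imposes privacy on all datasets. The $n$-upper-bounded setting imposes it only on datasets with at most $n$ records. In both, pure $\varepsilon$-privacy bounds probability ratios between $x$ and $x'$ by $e^{\varepsilon d_{\mathrm{ID}}(x,x')}$ (*group privacy*), since deletions can be performed before insertions.

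**A Noisy Threshold.** For integers $L\ge1$ and $c$, let $\mathrm{Gate}_L(c)$ be a bit that equals $1$ with probability $\rho^c/(1+\rho^c)$, where $\rho=1+1/L$. The next lemma follows from $2^{1/L}\le\rho\le e^{1/L}$.

**Lemma 2.2.** *Changing $c$ by one changes the probability of either value of $\mathrm{Gate}_L(c)$ by a factor of at most $e^{1/L}$. For $c\ge0$, both $\Pr[\mathrm{Gate}_L(c)=0]$ and $\Pr[\mathrm{Gate}_L(-c)=1]$ are at most $2^{-c/L}$.*

**Cryptographic Tools.** All algorithms receive $1^\lambda$. Security is against non-uniform circuits, of polynomial size unless a size is stated. Negligible bounds thus hold uniformly over the messages, statements, and circuits of a given size, as one may take the worst choice for each $\lambda$.

**Definition 2.3** (Time-Lock Puzzles [RSW96, BGJ+16]). A time-lock puzzle consists of a randomized algorithm $\mathrm{Lock}(t,s)$, running in time $\mathrm{poly}(\lambda,|s|,\log t)$, and a deterministic algorithm $\mathrm{Solve}$. Given any output of $\mathrm{Lock}(t,s)$, $\mathrm{Solve}$ recovers $s$ in time $\mathrm{poly}(\lambda,|s|,t)$. Moreover, there is $\gamma>0$ such that, for messages $s,s'$ of any fixed polynomial length and every sufficiently large constant $a$, circuits of size $\lambda^{\gamma a}$ have negligible advantage in distinguishing $\mathrm{Lock}(\lambda^a,s)$ from $\mathrm{Lock}(\lambda^a,s')$.

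The usual definition bounds the adversary's depth and is stronger. Long messages can be locked block by block.

We use the Decisional Linear assumption (DLIN) [BBS04] in symmetric bilinear groups whose descriptions and elements are efficiently recognizable, as in [GOS12].

**Lemma 2.4** (NIWI Proofs [GOS12]). *Under DLIN, every $\mathsf{NP}$ relation has a non-interactive proof system with no setup, perfect completeness, and perfect soundness, in which proofs made from any two witnesses for the same statement are computationally indistinguishable.*

The next two lemmas package known constructions. They are proved in the appendix.

**Lemma 2.5** (Tagged Proofs). *Under DLIN there are efficient algorithms $\mathrm{KeyGen}(b^*)\to(ck,xk)$, $\mathrm{Prove}(ck,b,R,w)$, and deterministic $\mathrm{Verify}(ck,b,R,\pi)$, for tags $0\le b,b^*<2^\lambda$ and circuits $R$, with the following properties.*

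1. *There is an efficiently recognizable set of well-formed keys, containing every $ck$ output by $\mathrm{KeyGen}$. Under a well-formed key, a proof made from any $w$ with $R(w)=1$ is always accepted.*
2. *If $ck$ is a possible output of $\mathrm{KeyGen}(b^*)$ and $b\ne b^*$, the distribution of $\mathrm{Prove}(ck,b,R,w)$ is exactly the same for all $w$ with $R(w)=1$.*
3. *If $(ck,xk)$ is a possible output of $\mathrm{KeyGen}(b^*)$, then from $xk$ and any proof accepted under tag $b^*$ one can efficiently compute $w$ with $R(w)=1$.*
4. *Keys $ck$ generated for any two tags are computationally indistinguishable.*

**Lemma 2.6** (Puncturable Credentials). *Suppose one-way functions exist, as they do under DLIN. For $\ell\le\lambda$, there is an efficient algorithm $\mathrm{Issue}(\ell)\to(vk,K)$, where $K$ is a deterministic circuit, and an efficient predicate $\mathrm{Check}$, such that $\mathrm{Check}(vk,i,K(i))=1$ for all $i\in\{0,1\}^\ell$.*

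*Furthermore, for every $i^*$ one can sample, jointly with $(vk,K)$, a circuit $K^*$ of the same size that agrees with $K$ outside $i^*$. Given $(vk,K^*)$, a polynomial-size circuit finds $\sigma$ with $\mathrm{Check}(vk,i^*,\sigma)=1$ with only negligible probability.*

## 3 A Task with No Efficient Timing-Private Program

Fix $\varepsilon>0$, and let $L=\lceil 2/\varepsilon\rceil$ and $\kappa=\lceil\log_2\lambda\rceil$. The task has *levels* $a\in\{1,\dots,\kappa\}$, with higher levels defeating slower programs. At level $a$, set
$$\ell=a\kappa,\qquad M=2^{\ell},\qquad h=a^2\kappa,\qquad G=4LM\cdot2^{h}.$$
There are $M$ *identities* $i\in\{0,1\}^\ell$ and $G$ *tags* $b\in\{0,\dots,G-1\}$. We take $\lambda$ large enough that $G\le2^\lambda$ at every level. All objects below are padded to lengths that are fixed polynomials in $\lambda$, independent of $a$.

**Headers and records.** A *header* is a tuple $H=(a,vk,ck_0,Z_0,ck_1,Z_1)$, encoded in $d$ bits. It is *well-formed* if $a$ is a level and both keys $ck_e$ are well-formed. We say that *slot $e$ holds $(b,K)$*, for a tag $b$ and a circuit $K$ with $\ell$ inputs, if

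- $ck_e$ is a possible output of $\mathrm{KeyGen}(b)$, and
- $Z_e$ is a possible output of $\mathrm{Lock}(\lambda^a,(b,K))$.

The pair $(b,K)$ and the coins of these two algorithms form an *opening* of the slot.

A *credential* is a pair $w=(i,\sigma)$ with $\mathrm{Check}(vk,i,\sigma)=1$. Let $\Phi(H,w)$ be the $\mathsf{NP}$ statement
$$\text{some slot of } H \text{ holds a pair } (b,K) \text{ with } K(i)=\sigma .$$
A *record* is a triple $(H',w,\Pi)$. It is *valid for $H$* if $w$ is a credential for $H$ and $\Pi$ is an accepted NIWI proof of $\Phi(H,w)$.

**Tokens.** Given $H$ and a tag $b$, define the circuits
$$R_0=\mathrm{Check}(vk,\cdot),\qquad R_1=\mathrm{Verify}(ck_0,b,R_0,\cdot).$$
The procedure $\mathrm{Token}(H,b,w)$ computes $\pi_0\leftarrow\mathrm{Prove}(ck_0,b,R_0,w)$ and then $\pi_1\leftarrow\mathrm{Prove}(ck_1,b,R_1,\pi_0)$. It returns $(b,\pi_1)$. A pair $(b,\pi_1)$ is *accepted for $H$* if $b$ is a tag and $\mathrm{Verify}(ck_1,b,R_1,\pi_1)=1$.

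**Lemma 3.1.** *Let $H$ be well-formed. Then $\mathrm{Token}(H,b,w)$ is accepted for every tag $b$ and credential $w$. If some slot holds $(b',K)$ and $b\neq b'$, its distribution is the same for all credentials $w$.*

*Proof.* Acceptance follows by applying Lemma 2.5(1) twice. Suppose slot $0$ holds $(b',K)$. By Lemma 2.5(2), the distribution of $\pi_0$ does not depend on $w$, and $\pi_1$ depends on $w$ only through $\pi_0$. Suppose instead that slot $1$ holds it. Since $\pi_0$ always satisfies $R_1$, Lemma 2.5(2) applies directly to $\pi_1$. ∎

**The task.** The *setup* at level $a$ draws a uniform tag $b^*$ and $(vk,K)\leftarrow\mathrm{Issue}(\ell)$. It then fills both slots with $(b^*,K)$, using independent coins, to obtain a header $H$.

Each outcome of the setup defines a distribution on records. Draw a uniform identity $i$, set $w=(i,K(i))$, prove $\Phi(H,w)$ using the opening of slot $0$, and output $(H,w,\Pi)$. The accepted outputs for this distribution are the tokens accepted for $H$. The task consists of all these distributions, at all levels.

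**The program.** The deterministic subroutine $\mathrm{Unlock}(H)$ runs $\mathrm{Solve}$ on $Z_0$ and $Z_1$, for the time allowed at difficulty $\lambda^a$. It parses the results as $(b_0,K_0)$ and $(b_1,K_1)$, substituting a default tag and circuit upon failure. It returns
$$B=\{b_0,b_1\},\qquad W=\{(i,K_e(i)) : e\in\{0,1\},\ i\in\{0,1\}^\ell,\ \mathrm{Check}(vk,i,K_e(i))=1\}.$$
Note that $|B\times W|\le4M$. Since $\lambda^a\le M$, the subroutine takes at most $(\lambda M)^{c_0}$ steps for a constant integer $c_0$.

---

**Program 1** A Pure DP Program for Producing Tokens

**Input:** A dataset $x$. **Output:** A token or $\bot$.

1. For $j=1,\dots,d$, let $c_j$ be the number of records whose $j$th header bit is $1$, minus the number whose $j$th header bit is $0$. Set the $j$th bit of $H$ to $\mathrm{Gate}_{dL}(c_j)$.
2. If $H$ is not well-formed, return $\bot$. Otherwise use the parameters of its level.
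3. *(Decoy.)* With probability $2^{-h}$, do the following. Compute $(B,W)=\mathrm{Unlock}(H)$. If $W$ is empty, return $\bot$. Otherwise return $\mathrm{Token}(H,b,w)$ for a uniform $(b,w)\in B\times W$.
4. Let $c$ be the number of records valid for $H$. If $\mathrm{Gate}_L(c-Lh)=0$, return $\bot$.
5. If $c\geq1$, let $w$ be the credential of the first valid record. Otherwise run $\mathrm{Unlock}(H)$ and let $w$ be the first element of $W$, returning $\bot$ if there is none.
6. Return $\mathrm{Token}(H,b,w)$ for a uniform tag $b$.

---

**Lemma 3.2.** *Program 1 is $\varepsilon$-DP in the unbounded setting.*

*Proof.* Line 1 is $(1/L)$-DP by Lemma 2.2 and composition. Since $2/L\le\varepsilon$, it suffices to show that lines 3–6 are $(1/L)$-DP for each fixed well-formed $H$.

Let $x,x'$ be adjacent. If neither has a valid record, these lines behave identically on both. Otherwise, let $(B,W)=\mathrm{Unlock}(H)$. Perfect soundness of the NIWI and correctness of $\mathrm{Solve}$ give two facts:

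- The credential of every valid record lies in $W$. In particular, $W$ is nonempty.
- Some slot holds a pair whose tag lies in $B$.

Define a random variable $V$ as follows. If the program returns $\bot$, let $V=\bot$. If it calls $\mathrm{Token}(H,b,w)$, let $V=b$ when $b\notin B$, and let $V=(b,w)$ when $b\in B$. By the second fact and Lemma 3.1, the distribution of the output given $V$ does not depend on the dataset. It remains to compare the distributions of $V$ on $x$ and $x'$.

Write $\mu=2^{-h}$ and $g_c=\Pr[\mathrm{Gate}_L(c-Lh)=1]$. For $b\notin B$,
$$\Pr[V=\bot]=(1-\mu)(1-g_c),\qquad \Pr[V=b]=(1-\mu)\,g_c/G .$$
By Lemma 2.2, these change by a factor of at most $e^{1/L}$. By the first fact, every other possible value of $V$ lies in $B\times W$. For each such value, on either dataset,
$$\frac{\mu}{|B\times W|}\le\Pr[V=(b,w)]\le\frac{\mu}{|B\times W|}+\frac1G .$$
The ratio of these bounds is at most $1+4M/(\mu G)=1+1/L\le e^{1/L}$. ∎

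**Lemma 3.3.** *Program 1 solves the task from any $n\ge3\lambda dL$ samples with probability at least $1-2^{-\lambda}$. For every constant $r$, the $r$th moment of its runtime is at most $\mathrm{poly}(\lambda,|x|)$ on every dataset $x$.*

*Proof.* All samples share one header and are valid for it. By Lemma 2.2, line 1 fails to recover this header with probability at most $d\,2^{-3\lambda}$. Given the correct header, line 4 returns $\bot$ with probability at most $2^{h-n/L}\le2^{-2\lambda}$. Every other execution, including a decoy, returns an accepted token by Lemma 3.1. For large $\lambda$, the total failure probability is at most $2^{-\lambda}$.

Now let $x$ be arbitrary. The time spent outside $\mathrm{Unlock}$ has polynomial moments. Condition on a well-formed $H$ of level $a$. The program calls $\mathrm{Unlock}$ at most once, with probability at most $2^{-h}+g_0\le2^{1-h}$. The $r$th moment of the time spent there is thus at most
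$$2^{1-h}(\lambda M)^{c_0r}=2\lambda^{c_0r}\,2^{(c_0ra-a^2)\kappa}\le2\lambda^{c_0r}\,2^{c_0^2r^2\kappa/4}.$$
This is polynomial in $\lambda$, uniformly in $a$. ∎

### 3.1 A Timing Attack on Every Efficient Program

We first show that a fast algorithm cannot tell what the slots hold. Fix a level, a key $vk$, and a list $I$ of identities. Let $X(b,K;I)$ be the random dataset obtained by filling both slots with $(b,K)$ and creating one record for each entry of $I$, as in the task.

**Lemma 3.4.** *For every integer $k\ge1$ there is $a_k=O(k)$ such that the following holds at every constant level $a\ge a_k$. If $|I|\le\lambda^k$ and $K,K'$ agree on $I$, then circuits of size $\lambda^k$ have negligible advantage in distinguishing $X(b,K;I)$ from $X(b',K';I)$. If $b=b'$, this holds even when the circuit also receives the extraction keys $xk_0,xk_1$.*

*Proof.* We move between the two distributions in five steps.

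1. Replace $Z_1$ by a puzzle containing $(b',K')$.
2. Replace $ck_1$ by a key generated for $b'$.
3. Make all NIWI proofs from the opening of slot $1$.
4. Apply steps 1 and 2 to slot $0$.
5. Make all NIWI proofs from the new opening of slot $0$.

In step 1, no proof uses the coins of $Z_1$. A reduction can hardwire everything except this puzzle and the proofs. Given the puzzle, it computes the $|I|$ proofs and runs the distinguisher. Its size is $\lambda^{k+O(1)}$, where the constant does not depend on $a$. This is at most $\lambda^{\gamma a}$ for a suitable $a_k=O(k)$, so Definition 2.3 applies.

Step 2 follows from Lemma 2.5(4), since no proof uses the coins of $ck_1$. Step 4 is symmetric. In steps 3 and 5, both openings are witnesses for every statement being proved, because $K$ and $K'$ agree on $I$. We apply Lemma 2.4 to one proof at a time.

If $b=b'$, the keys need not be replaced. The remaining reductions generate the keys themselves, and can supply $xk_0,xk_1$. ∎

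The attack uses the following procedure, which knows $b^*$ and the extraction keys. If $y=(b^*,\pi_1)$ is accepted, then $\mathrm{Trace}(y)$ uses $xk_1$ to extract an accepted $\pi_0$. It then uses $xk_0$ to extract a credential $(i,\sigma)$, and returns $i$. Both extractions succeed by Lemma 2.5(3). On every other $y$, it returns $\bot$.

For the next two lemmas, fix an integer $k\ge1$ and, for each $\lambda$, a program $P'$ of length at most $\lambda^k$. Define the event
$$E_i(x):\qquad T_{P'}(x)\le\lambda^k\quad\text{and}\quad\mathrm{Trace}(\mathrm{out}(P'(x)))=i .$$
Let $A(x)=\mathrm{Sim}(P',x,1^{\lambda^k})$. On at most $\lambda^k$ records, running $A$ and then verifying or tracing its output takes a circuit of size $\lambda^{O(k)}$. Choose a constant level $a=O(k)$, with $a\ge3k+1$, at which Lemma 3.4 applies to circuits of this size. At this level, $M$ and $G$ are polynomial in $\lambda$. Probabilities below include the randomness of the setup.

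**Lemma 3.5** (Fast Outputs Do Not Name Outsiders). *Let $|I|\le\lambda^k$, let $i^*\notin I$, and let $x\sim X(b^*,K;I)$. Then $\Pr[E_{i^*}(x)]$ is negligible.*

*Proof.* By Lemma 2.1, the probability is at most $2\Pr[\mathrm{Trace}(A(x))=i^*]$. Sample the circuit $K^*$ of Lemma 2.6 for $i^*$. It agrees with $K$ on $I$. By Lemma 3.4 with $b=b'=b^*$, replacing $x$ by a sample of $X(b^*,K^*;I)$ changes the last probability negligibly.

The new experiment can be run in polynomial time from $(vk,K^*)$. Whenever $\mathrm{Trace}$ returns $i^*$, it has extracted a credential for $i^*$. By Lemma 2.6, this has negligible probability. ∎

**Lemma 3.6** (Fast Outputs Sometimes Name Someone). *Suppose $P'$ solves the task from $N\le\lambda^k$ samples within $\lambda^k$ steps with probability $\lambda^{-k}$. Let $x$ consist of $N$ samples, and let $\mathrm{Dist}$ be the event that their identities are distinct. Then*
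$$\sum_{i}\Pr[\mathrm{Dist}\wedge E_i(x)]\ge\frac1{4G\lambda^k}-\mathrm{negl}(\lambda).$$

*Proof.* The event $\mathrm{Dist}$ fails with probability at most $N^2/M\le\lambda^{-k}/2$. By Lemma 2.1,
$$\Pr[\mathrm{Dist}\wedge A(x)\text{ is accepted}]\ge\lambda^{-k}/4. \tag{1}$$
Fix $vk$, $K$, and the list $I$ of sampled identities, all of which are independent of $b^*$. Let $p(b,b')$ be the probability that $A$ outputs an accepted token with tag $b$ when run on $X(b',K;I)$. Lemma 3.4 gives $p(b,b)\ge p(b,b')-\mathrm{negl}(\lambda)$. Averaging over both tags,
$$\frac1G\sum_b p(b,b)\ \ge\ \frac1G\left(\frac1G\sum_{b'}\sum_b p(b,b')\right)-\mathrm{negl}(\lambda).$$
The left side is the conditional probability that $\mathrm{Trace}(A(x))\neq\bot$. The expression in parentheses is the conditional probability that $A(x)$ is accepted.

Multiply by the indicator that $I$ has distinct entries, average over $(vk,K,I)$, and use (1). This proves the bound with $A$ in place of $P'$. The upper bound in Lemma 2.1 transfers it to $P'$. ∎

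**Theorem 3.7** (Separating DP from JOT-DP). *Assume time-lock puzzles and DLIN. For every $\varepsilon>0$ there are a statistical task, a RAM program $P$, and a constant $C$ such that:*

1. *$P$ is $\varepsilon$-DP in the unbounded setting and solves the task from $\mathrm{poly}(\lambda)$ samples with probability $1-2^{-\lambda}$. For every constant $r$, we have $\mathbb E[T_P(x)^r]\le\mathrm{poly}(\lambda,|x|)$ on all datasets $x$.*
2. *Let $k\ge1$ be an integer and let $\lambda$ be sufficiently large. Suppose a program of length at most $\lambda^k$ solves the task from $N\le\lambda^k$ samples within $\lambda^k$ steps with probability $\lambda^{-k}$. Then it is not $(k\ln\lambda,\ \lambda^{-Ck^2})$-JOT-DP in the $N$-upper-bounded setting.*

*Proof.* Item 1 is Lemmas 3.2 and 3.3. For item 2, suppose such a program $P'$ is $(k\ln\lambda,\delta)$-JOT-DP. Let $x$ consist of $N$ samples with identities $i_1,\dots,i_N$, and let $x_{-j}$ be $x$ with record $j$ deleted.

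Once the setup and $x$ are fixed, $E_{i_j}$ is a condition on the output and runtime alone. Applying Definition 1.1 and averaging gives
$$\Pr[\mathrm{Dist}\wedge E_{i_j}(x)]\le\lambda^k\Pr[\mathrm{Dist}\wedge E_{i_j}(x_{-j})]+\delta .$$
Under $\mathrm{Dist}$, the identity $i_j$ is absent from $x_{-j}$. By Lemma 3.5, the right side is therefore at most $\delta+\mathrm{negl}(\lambda)$. By the same lemma, the at most $M$ identities absent from $x$ contribute negligibly to the sum in Lemma 3.6. Hence
$$\frac1{4G\lambda^k}\le N\delta+\mathrm{negl}(\lambda).$$
For large $\lambda$ this gives $\delta\ge1/(8G\lambda^{2k})$. Finally, $G=4L\cdot2^{(a+a^2)\kappa}=\lambda^{O(k^2)}$. ∎

**Corollary 3.8** (No Efficient Timing-Private Version). *Let $P$ be the program of Theorem 3.7, let $\varepsilon'>0$ and $\beta<1$ be constants, and let $\delta$ be negligible. No expected-polynomial-time $(\varepsilon',\delta)$-JOT-DP program $P'$ satisfies $\|\mathrm{out}(P(x))-\mathrm{out}(P'(x))\|_{TV}\le\beta$ for all $x$.*

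*Proof.* Such a program solves the task from polynomially many samples with probability $1-\beta-2^{-\lambda}$. By Markov's inequality, it does so within polynomially many steps with constant probability. This contradicts item 2. ∎

We next compare the lower bound with a time-out. Suppose $P$ is $\varepsilon$-DP with expected runtime at most $T$ in an upper-bounded setting. Run it for $\lceil(1+e^\varepsilon)T/\delta\rceil$ steps, padding shorter executions and returning $\bot$ on longer ones. Each output distribution moves by at most $\delta/(1+e^\varepsilon)$ in total variation, and the runtime is fixed. The result is $(\varepsilon,\delta)$-JOT-DP and takes time $O(T/\delta)$.

**Corollary 3.9** (Time-Outs Are Optimal up to a Polynomial). *Under the same assumptions, some task is solved by an expected-polynomial-time $\varepsilon$-DP program and satisfies item 2 of Theorem 3.7 with $\lambda^{-Ck}$ in place of $\lambda^{-Ck^2}$. Thus, for $\delta=\lambda^{-Ck}$, an $(O(1),\delta)$-JOT-DP program for this task needs time, samples, or length exceeding $(1/\delta)^{1/C}$.*

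*Proof.* Take $h=c_0\ell$ throughout. The expected time in $\mathrm{Unlock}$ is then at most $2^{1-h}(\lambda M)^{c_0}=2\lambda^{c_0}$. The proofs of privacy, accuracy, and the lower bound are unchanged. Now $G=4LM^{c_0+1}=\lambda^{O(k)}$. ∎

## 4 The Complexity of Converting to JOT-DP

We now drop the cryptographic assumptions and ask when a general conversion procedure exists. The procedure may inspect the code of the program.

**Definition 4.1** (Converters). Fix $0<\varepsilon<\varepsilon'$ and $0<\beta<1$. An *instance* is a tuple $(P,1^d,1^n,1^T)$, where the records and outputs of $P$ are $d$-bit strings. It is *legal* if, on datasets with at most $n$ records, $P$ is $\varepsilon$-DP and has expected runtime at most $T$.

An *$(\varepsilon,\varepsilon',\beta)$-converter* is a deterministic polynomial-time algorithm that maps every legal instance to a program $P'$ with three properties on such datasets:

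- $P'$ is $\varepsilon'$-JOT-DP.
- Its expected runtime is at most a fixed polynomial in the length of the instance.
- $\|\mathrm{out}(P(x))-\mathrm{out}(P'(x))\|_{TV}\le\beta$.

View $m$-bit strings as Boolean formulas on at most $m$ variables. For a tuple $z=(z_1,\dots,z_k)$ of formulas, let $\chi(z)\in\{0,1\}^k$ indicate which are satisfiable. The next lemma is a form of Drucker's direct product theorem [Dru13]. We include a short proof of the version we need.

**Lemma 4.2.** *Let $k=k(m)\ge4$ be polynomially bounded. Suppose a strict polynomial-time randomized algorithm $A$ satisfies $\Pr[A(z)=\chi(z)]\ge2^{-k/2}$ for all large $m$ and all $k$-tuples $z$ of $m$-bit formulas. Then $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$.*

*Proof.* For $v\in\{0,1\}^k$, let
$$U(z,v)=\log_2\big(1+2^k\Pr[A(z)=v]\big)\in[0,k+1].$$
Then $U(z,\chi(z))\ge k/2$. For fixed $z$ and uniform $v$, Jensen's inequality gives $\mathbb E\,U(z,v)\le1$.

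A *context* $\omega$ consists of a position $j$, formulas for the other $k-1$ positions, and a vector $v$. Let $U_\omega(\varphi)$ be the value of $U$ when $\varphi$ is placed at position $j$. We claim that for every distribution on pairs $(\varphi_0,\varphi_1)$, with $\varphi_0$ unsatisfiable and $\varphi_1$ satisfiable, some context satisfies
$$\mathbb E[U_\omega(\varphi_0)-U_\omega(\varphi_1)]\ge1/2. \tag{2}$$

Draw $k$ independent pairs $(\varphi^i_0,\varphi^i_1)$ and a uniform $v$. Let $z^{(j)}$ contain $\varphi^i_{v_i}$ at positions $i\le j$ and $\varphi^i_1$ at positions $i>j$. Then $z^{(0)}$ is independent of $v$, while $\chi(z^{(k)})=v$. So $\mathbb E\,U(z^{(j)},v)$ grows by at least $k/2-1\ge k/4$ in total, and by at least $1/4$ at some step $j$. That step changes nothing when $v_j=1$, so the growth conditioned on $v_j=0$ is at least $1/2$. Fixing the best $v$ and the best pairs at the other positions proves (2).

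By the minimax theorem, some distribution on contexts achieves an expected gap of $1/2$ for every fixed pair. Sample $J=O(k^2m)$ contexts from it, with $J\ge4$. By Hoeffding's inequality and a union bound, some sample approximates $\mathbb E_\omega U_\omega(\varphi)$ to within $1/8$ for all $2^m$ formulas. Fix such a sample. If $A$ tosses $s$ coins, define
$$F(\varphi)=\prod_{\omega\text{ in the sample}}2^{\,s+U_\omega(\varphi)} .$$
Then $F(\varphi_0)\ge2^{J/4}F(\varphi_1)\ge2F(\varphi_1)$ for every unsatisfiable $\varphi_0$ and satisfiable $\varphi_1$.

Each factor equals $2^s$ plus $2^k$ times a count of coin sequences. Thus, given the contexts as advice, $F(\varphi)$ is the size of an efficiently recognizable set. Add the minimum of $F$ over unsatisfiable formulas to the advice. The Goldwasser–Sipser protocol [GS86] is an Arthur–Merlin proof that distinguishes such sets of size at least a given threshold from those of at most half that size. Here it proves unsatisfiability. Since $\mathsf{AM}/\mathrm{poly}=\mathsf{NP}/\mathrm{poly}$, the lemma follows. ∎

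**Lemma 4.3.** *If an $(\varepsilon,\varepsilon',\beta)$-converter exists, then so does an algorithm $A$ as in Lemma 4.2.*

*Proof.* Let $L=\lceil1/\varepsilon\rceil$, $\theta=(1-\beta)/3$, and $n=L(m+\lceil\log_2(1/\theta)\rceil)$. We choose $k=O(m)$ below.

For a tuple $z$ and $0\le j\le k$, define a program $P_{z,j}$ as follows. A record lists one assignment for each formula. Its *pattern* is the vector indicating which formulas are satisfied by their assignments. The program counts the number $c$ of records whose pattern has weight $j$, and returns $\bot$ if $\mathrm{Gate}_L(c-Lm)=0$. Otherwise, if $c\ge1$, it returns the first such pattern. If $c=0$, it computes $\chi(z)$ by exhaustive search and returns it.

Suppose $j$ is the weight of $\chi(z)$. Then every pattern of weight $j$ equals $\chi(z)$. The output is therefore determined by the gate, and $P_{z,j}$ is $\varepsilon$-DP. Exhaustive search takes $2^m\mathrm{poly}(m)$ steps and occurs with probability at most $2^{-m}$. We thus have a legal instance with $d=km$ and $T=\mathrm{poly}(m)$. Let $P'$ be its conversion.

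Let $x$ consist of $n$ copies of a record with pattern $\chi(z)$. On $x$, the program $P_{z,j}$ returns $\chi(z)$ with probability at least $1-\theta$, so $P'$ does with probability at least $2\theta$. By Markov's inequality, for some $\tau=\mathrm{poly}(m)$, it does so within $\tau$ steps with probability at least $\theta$. Group privacy for the output and runtime together gives
$$\Pr[\mathrm{out}(P'(\emptyset))=\chi(z),\ T_{P'}(\emptyset)\le\tau]\ge\theta e^{-\varepsilon'n}.$$

The algorithm $A$ guesses $j$ with fair coins, converts $P_{z,j}$, and runs $\mathrm{Sim}(P',\emptyset,1^\tau)$. It is clocked so that it takes polynomial time on wrong guesses as well. Its success probability is at least $\theta e^{-\varepsilon'n}/(4(k+1))$. Since $n=O(m)$ does not depend on $k$, this exceeds $2^{-k/2}$ when $k$ is a large enough constant multiple of $m$. ∎

For the converse, we repair a time-out by restoring enough probability to each output. The envelope we use has the form familiar from smooth sensitivity [NRS07].

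**Lemma 4.4.** *If $\mathsf P=\mathsf{NP}$, then $(\varepsilon,\varepsilon',\beta)$-converters exist for all $0<\varepsilon<\varepsilon'$ and $0<\beta<1$.*

*Proof.* Choose rationals $\xi\ge e^\varepsilon$ and $\eta>0$ with $\ln\xi+3\eta\le\varepsilon'$ and $3\eta\le\beta$. Given a legal instance, let $\tau=\lceil2T/\eta\rceil$, and put
$$p_x(y)=\Pr[\mathrm{out}(P(x))=y],\qquad q_x(y)=\Pr[\mathrm{Sim}(P,x,1^\tau)=y].$$
By Lemma 2.1 and Markov's inequality, $q_x\le p_x$ and $\sum_yq_x(y)\ge1-\eta$. Define
$$w_x(y)=\eta2^{-d}+\max_{|x'|\le n}\ \xi^{-d_{\mathrm{ID}}(x,x')}\,q_{x'}(y).$$
The maximum is at least $q_x(y)$. By group privacy for $P$, it is at most $p_x(y)$. Hence $1\le\sum_yw_x(y)\le1+\eta$. For adjacent $x,x'$, the triangle inequality gives $w_x(y)\le\xi\,w_{x'}(y)$.

We sample approximately in proportion to $w_x$, following [JVV86]. Stockmeyer [Sto83] showed that any $\#\mathsf P$ function can be approximated to inverse-polynomial relative error in deterministic polynomial time with a $\Sigma_2^p$ oracle. If $\mathsf P=\mathsf{NP}$, the oracle is unnecessary, and maxima of polynomial-time functions are also computable in polynomial time. We can therefore approximate, in turn, $q_{x'}(y)$, then $w_x(y)$, and then the sum of $w_x(y)$ over all $y$ with a given prefix.

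Compute these prefix sums to within a factor $e^{\pm\eta/(4d)}$, and draw $y$ one bit at a time. Each true conditional probability is at least $\eta2^{-d-1}$, and is estimated to within $e^{\pm\eta/(2d)}$. Rounding the estimates to $O(d+\log(1/\eta))$ bits costs at most another factor $e^{\pm\eta/(2d)}$ per bit. We obtain a strict polynomial-time sampler, using fair coins, whose distribution $p'_x$ satisfies
$$e^{-2\eta}\,w_x(y)\le p'_x(y)\le e^{\eta}\,w_x(y).$$

The sampler is $(\ln\xi+3\eta)$-DP. Both $p'_x$ and $p_x$ dominate $e^{-2\eta}q_x$, which has mass at least $1-3\eta$. Their total variation distance is thus at most $\beta$. The converter outputs this sampler, padded to a fixed number of steps on all datasets with at most $n$ records. The padded program is $\varepsilon'$-JOT-DP. ∎

**Theorem 4.5** (Complexity of Conversion). *Fix $0<\varepsilon<\varepsilon'$ and $0<\beta<1$. If $\mathsf P=\mathsf{NP}$, an $(\varepsilon,\varepsilon',\beta)$-converter exists. If one exists, then $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$ and the polynomial hierarchy collapses.*

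*Proof.* The first claim is Lemma 4.4. The inclusion follows from Lemmas 4.2 and 4.3, and it collapses the hierarchy to its third level [Yap83]. ∎

## A Appendix

**Proof of Lemma 2.5.** We use Groth–Sahai proofs with a tag-dependent reference string, as in [MTVY11]. Take a bilinear group of prime order $q>2^\lambda$, with generator $g$ and pairing $\hat e$. Let $f_1=g^{\alpha_1}$ and $f_2=g^{\alpha_2}$ for nonzero $\alpha_1,\alpha_2$. A reference string consists of $u_1=(f_1,1,g)$, $u_2=(1,f_2,g)$, and a third vector $u_3$.

The proofs of [GS12] for pairing-product equations are perfectly complete under every such string. If $u_3$ lies in the span of $u_1,u_2$, then $(\alpha_1,\alpha_2)$ extracts a solution from every accepted proof. If it does not, the proofs are perfectly witness-indistinguishable.

Circuit satisfiability is expressed by such equations, with a wire value $v$ encoded as $X=g^v$. The equation $\hat e(X,X)=\hat e(X,g)$ forces $v\in\{0,1\}$. A NAND gate is $\hat e(X,Y)\hat e(Z,g)=\hat e(g,g)$, and the output wire must satisfy $\hat e(X,g)=\hat e(g,g)$.

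$\mathrm{KeyGen}(b^*)$ chooses the exponents at random, using a bounded number of coins and incurring negligible bias. It publishes the group, $f_1$, $f_2$, and
$$u=(f_1^{\,r},\ f_2^{\,s},\ g^{\,r+s-b^*}),$$
and sets $xk=(\alpha_1,\alpha_2)$. A key is well-formed if the group is valid, all entries belong to it, and $f_1,f_2\neq1$.

For tag $b$, use $u_3=u\cdot(1,1,g^b)=u_1^ru_2^s\cdot(1,1,g^{b-b^*})$. This lies in the span of $u_1,u_2$ exactly when $b=b^*$, which gives items 1–3. DLIN states that $(f_1^r,f_2^s,g^{r+s})$ is pseudorandom given $g,f_1,f_2$, which gives item 4. ∎

**Proof of Lemma 2.6.** This is a puncturable signature scheme [BSW16], built from a tree of one-time signatures (compare [CPW20]). One-way functions give a length-tripling pseudorandom generator and perfectly correct one-time signatures for messages of arbitrary length [Rom90]. We make signing deterministic by including its coins in the secret key.

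Give the root of a depth-$\ell$ binary tree a random seed. Expand the seed at each node $v$ into seeds for its children and coins for a key pair $(vk_v,sk_v)$. Let $m_v=(vk_{v0},vk_{v1})$ at internal nodes, and let $m_v=0$ at leaves. The public key $vk$ is the root's verification key. The value $K(i)$ lists $m_v$ and its signature under $sk_v$, for every $v$ on the path to the leaf $i$. $\mathrm{Check}$ verifies this chain.

The circuit $K^*$ stores the signed messages at the internal nodes on the path to $i^*$, and the seeds of the children that leave this path. It computes $K(i)$ for every $i\ne i^*$. Pad both circuits to the same size.

By a hybrid argument down the path, we may replace the stored seeds and the coins of the path's key pairs by independent random strings. Given a chain accepted for $i^*$, let $v$ be the first internal node where its message differs from $m_v$, or the leaf $i^*$ if there is none. The chain contains a signature under the true $vk_v$ on a message that was never signed. This is a forgery against one of $\ell+1$ one-time keys. ∎

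We end with the model $\mathrm{RAM}_{\mathrm{BDDNT}}$ of [BDDNT23, RV25]. There, randomness comes from fair coins, and the runtime in Definition 1.1 is the number of tosses. Call a pseudorandom function *subexponentially secure* if, for some $\gamma>0$ and key length $s$, circuits of size $2^{s^\gamma}$ have advantage at most $2^{-s^\gamma}$.

**Proposition A.1.** *Assume subexponentially secure pseudorandom functions, and fix $0<\varepsilon<\varepsilon'$ and $0<\beta<1$. Every legal $\mathrm{RAM}_{\mathrm{BDDNT}}$ instance can be converted in polynomial time into a program that, on datasets with at most $n$ records, is $\varepsilon'$-JOT-DP in that model, has outputs $\beta$-close to those of $P$, and executes an expected polynomial number of instructions.*

*Proof.* Let $\eta$ be a small dyadic constant, $\alpha=\eta^22^{-d}$, and $\tau=\lceil T/\alpha\rceil$. Choose a polynomial key length for which circuits large enough to simulate $\tau$ steps of $P$ have advantage at most $1/\tau$.

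The new program draws a key and simulates $P$ for at most $\tau$ steps, taking its coins from the pseudorandom function. It outputs $0^d$ if $P$ has not halted. Finally, with probability $\eta$, it replaces the output by a uniform string. All true coins are tossed at the start, so their number is fixed.

Each tail probability of the simulated runtime changes by at most $1/\tau$. The expected number of simulated steps is therefore at most $T+1$, and each can be simulated in polynomial time.

Before the final mixing, each output probability is within $2\alpha$ of $p_x(y)=\Pr[\mathrm{out}(P(x))=y]$. Afterwards, it is within a factor $1\pm2\eta$ of $(1-\eta)p_x(y)+\eta2^{-d}$. The privacy parameter is thus at most $\varepsilon+\ln\frac{1+2\eta}{1-2\eta}$, and the total variation error is at most $\eta+\eta^2$. Taking $\eta$ small enough completes the proof. ∎
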